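# Recursive Self-Improvement with Net Gain Guarantees at False Discovery Rate Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving agent benefits from its updates only if they add up to a gain. The TRUST gate of Gao, Qi and Cui controls the false evolution rate (FER), which limits the proportion of harmful updates but not their size. We ask whether such a gate also keeps the agent above its starting score. TRUST itself does not: even with fresh data and no loss tolerance, early stopping lets a proposer drive the score from nearly one to nearly zero. However, if all accepted candidates are tested with the same total bet, the same thresholds keep every updated agent above the initial one with probability at least $1-q$, where $q$ is the FER budget. Much larger testing levels are also safe. For any $q\le 1/e$, each acceptance may add $1/e$ to the testing budget without weakening this guarantee. No larger constant has this property, and at a payout of one the guarantee is lost entirely. For updates validated in a batch, we prove that zero effects are least favorable for every step-up rule if and only if the noise has a log-concave survival function. In particular, with probability at least $1-q$, the Benjamini–Hochberg procedure selects either nothing or a set of effects with positive sum.

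## 1 Introduction

In recursive self-improvement (RSI), a proposer repeatedly edits an agent, and a gate uses noisy evaluations to decide which edits to keep. One way to prevent degradation is to make any harmful acceptance unlikely, that is, to control the familywise error rate (FWER). A single error budget must then last for the whole run.

Gao, Qi and Cui (2026) relax this requirement. Their gate, TRUST, adapts online false discovery rate (FDR) control, so that each acceptance makes later tests easier to pass. Its guarantee concerns a count of mistakes, whereas the score of the agent changes by the *sum* of the accepted effects. One harmful update may outweigh many useful ones. Their lower bound on the final gain subtracts a loss term for every round and need not be positive.

We therefore ask: **when do the updates accepted at FDR thresholds add up to an improvement, and how much testing budget can an acceptance safely earn?**

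The answer rests on an exchange rate. For a betting test with total bet $\lambda$, an effect $\Delta$ raises the acceptance probability to at most $e^{\lambda\Delta}$ times the testing level. Frequent acceptances thus require real gains, and large losses are rarely accepted. If the same rate applies in every round, the gains that earn the budget pay for the mistakes made in spending it.

**Our contributions.** (a) We show that TRUST can lose almost its entire score. We then give a reweighting that retains FER control and also bounds the probability of any net loss by $q$. (b) We find the sharp thresholds for the budget earned per acceptance: a payout up to $1/e$ is free, and a payout of one removes all protection. We determine the exponent of the risk in between and obtain a drawdown bound that does not depend on the horizon. (c) For batch validation, we characterize the noise distributions under which calibrating a step-up rule at the global null suffices to control net loss for all effects.

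## 2 Related Work

**Acceptance gates.** SGM (Wu et al., 2025), REUSE (Sun et al., 2026) and TAME (Hamm and Zhang, 2026) protect the average score by making all accepted updates correct with high probability. TAME also checks candidates against initial or record scores. Feng, Emerson and Simon (2021) limit gradual degradation of medical software through comparisons with previously approved models. Our gates compare only with the current incumbent and allow individual mistakes.

**Hypothesis testing methods.** Earning budget through discoveries originates with alpha-investing (Foster and Stine, 2008). It underlies LORD++ (Ramdas et al., 2017) and the e-LORD rule used by TRUST (Zhang et al., 2025), where a discovery earns at most $q$. Theorem 2 builds on the self-consistency argument for e-values (Wang and Ramdas, 2022), its use for selected parameters (Xu, Wang and Ramdas, 2024), and weighted discovery counts (Benjamini and Hochberg, 1997).

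Other work gives intervals for individual selected effects (Benjamini and Yekutieli, 2005; Dzemski, Okui and Wang, 2025), estimates their total (Lee and Shen, 2018), or designs procedures that select a subgroup with positive mean effect (Cheng, Spector and Janson, 2025). We are not aware of earlier results on the payout thresholds, or on the sign of the total effect selected by an unmodified step-up rule. Our batch proof uses a game similar to the balloon popping problem of Immorlica et al. (2007) and the cost sharing problem of Wang et al. (2020).

## 3 Problem Formulation

We use the model of Gao et al. (2026). A solver $\theta$ has population score $J(\theta)\in[0,1]$. In round $t\le T$, a proposer offers a candidate $\widetilde\Theta_t$, which may depend arbitrarily on the past. Its effect is $\Delta_t=J(\widetilde\Theta_t)-J(\Theta_{t-1})$. The gate observes up to $n$ paired score differences $D_{t,i}\in[-1,1]$ and outputs $A_t\in\{0,1\}$. The incumbent $\Theta_t$ is the candidate if $A_t=1$ and is unchanged otherwise.

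Let $R_t=\sum_{s\le t}A_s$. For a tolerance $\varepsilon\in[0,1)$, put $g_t=\Delta_t+\varepsilon$. The false evolution rate is
$$\operatorname{FER}_\varepsilon=\mathbb E\Big[\sum_{t\le T}A_t\mathbf 1\{g_t\le0\}\big/(R_T\vee1)\Big].$$
The accepted effects telescope:
$$\Gamma_t:=\sum_{s\le t}A_sg_s=J(\Theta_t)-J(\Theta_0)+\varepsilon R_t .$$
We define the **net loss probability** as
$$\operatorname{NLP}_\varepsilon=\mathbb P\big(\exists\,t\le T:\ A_t=1,\ J(\Theta_t)-J(\Theta_0)\le-\varepsilon R_t\big).$$
Thus $\operatorname{NLP}_0$ is the probability that some updated agent, at any time, is no better than the initial one. The maximum drawdown is $\operatorname{MDD}=\max_{0\le s\le t\le T}\{J(\Theta_s)-J(\Theta_t)\}$.

**Information flow.** Let $\mathcal F_t$ be the history after round $t$. The information $\mathcal F_t^{\rm pre}=\mathcal H_{t,0}$ adds to $\mathcal F_{t-1}$ the new candidate and its allocated budget. The information $\mathcal H_{t,i}$ further includes the first $i$ observations of the round.

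## 4 Acceptance Gates That Account for Stakes

### 4.1 The Stake of a Betting Test

Let $\zeta_{t,i}$ be the conditional probability that draw $i$ reuses a task, and let $\beta\ge0$ be the overlap correction. For $\mathcal H_{t,i-1}$-measurable fractions $\eta_{t,i}\in[0,1)$, the statistic of TRUST can be written as
$$M_{t,m}=\prod_{i\le m}\big[1+b_{t,i}(D_{t,i}+\varepsilon-2\beta\zeta_{t,i})\big],\qquad b_{t,i}=\frac{\eta_{t,i}}{1-\varepsilon+2\beta\zeta_{t,i}}.\tag{1}$$
Mixtures of betting strategies have the same form, with $\eta_{t,i}$ their capital-weighted average. We call $\Lambda_{t,m}=\sum_{i\le m}b_{t,i}$ the **stake**. Validation ends at a stopping time bounded by $n$, and $M_t,\Lambda_t$ denote the values at that time.

TRUST chooses $\mathcal F_t^{\rm pre}$-measurable charges $c_t\ge0$ with $\sum_tc_t\le q<1$. It accepts as soon as $\alpha_tM_{t,m}\ge1$, where $\alpha_t=c_t(1+R_{t-1})$. Its default allocation, apart from clipping, is $c_t=q/T$.

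### 4.2 Weighting Acceptances by Their Stakes

A test with a large stake can detect a tiny improvement, so passing it should earn little credit. Let $W_t=\sum_{s\le t:A_s=1}1/\Lambda_s$. A **stake-weighted gate** accepts only if
$$c_t\big(1+\min\{R_{t-1},\,\Lambda_tW_{t-1}\}\big)M_t\ge1.\tag{2}$$
This condition may be checked after every observation. It forces $\Lambda_t>0$ because $c_t<1$. If only one value of the stake is allowed at acceptance, (2) is exactly the threshold of TRUST.

### 4.3 Investing with Equal Stakes

Fix a stake $\lambda>0$ and a payout $r\ge0$. A **$(q,r)$-gate** chooses $\mathcal F_t^{\rm pre}$-measurable levels $\alpha_t\ge0$ with
$$\sum_{s\le t}\alpha_s\le q+rR_{t-1}\quad\text{for all }t,\tag{3}$$
and accepts only if $\Lambda_t=\lambda$ and $\alpha_tM_t\ge1$. FWER control by alpha-spending has $r=0$. The levels of TRUST and LORD++ satisfy (3) with $r=q$. Algorithm 1 uses $r=1/e$.

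> **Algorithm 1: Equal-stake investing**
>
> **Input:** risk $q\le1/e$, stake $\lambda$, sample limit $n$, tolerance $\varepsilon$, correction $\beta$.
>
> Set $B_1=q$. For $t=1,\dots,T$:
> 1. Receive a candidate and choose any $\alpha_t\in[0,B_t]$ from the context.
> 2. Update (1) with bets whose sum does not exceed $\lambda$. Stop when the stake reaches $\lambda$, after $n$ draws, or earlier for futility.
> 3. Accept if $\Lambda_t=\lambda$ and $\alpha_tM_t\ge1$.
> 4. Set $B_{t+1}=B_t-\alpha_t+A_t/e$. In the *capped* version, reduce $B_{t+1}$ to $2/e$ if it is larger.

## 5 Theoretical Analysis

### 5.1 Sequential Validation

We first show that FER control alone does not protect the score.

**Theorem 1.** *Fix $q\in(0,1)$, $\gamma\in(0,1/3)$ and $\eta_-\in(0,1)$. There are $T$, $n$ and a proposer for which TRUST, with fresh tasks, $\varepsilon=\beta=0$, default charges and any betting fractions at least $\eta_-$, satisfies*
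$$J(\Theta_0)=1-2\gamma,\qquad \mathbb P\big(J(\Theta_T)=\gamma\big)\ge1-\gamma,\qquad \operatorname{FER}_0\le2/T.$$

The proposer earns a high testing level with tiny improvements. It then spends that level on a poor solver, which passes after a few lucky draws. Our positive results use the following condition.

**Assumption 1.** *On every draw, $\mathbb E[D_{t,i}\mid\mathcal H_{t,i-1}]\le\Delta_t+2\beta\zeta_{t,i}$.*

This holds automatically for fresh tasks. Under reuse, it bounds the bias of every candidate. It is stronger than the assumption of Gao et al., which restricts only null candidates.

**Theorem 2.** *Under Assumption 1, every stake-weighted gate satisfies $\operatorname{FER}_\varepsilon\le q$ and*
$$\mathbb E\Big[\max_{t\le T:\,R_t\ge1}\exp(-\Gamma_t/W_t)\Big]\le q,\tag{4}$$
*where an empty maximum is zero. In particular, $\operatorname{NLP}_\varepsilon\le q$. If every accepted candidate has stake $\lambda$, then also $\operatorname{NLP}_0\le qe^{\lambda\varepsilon}$.*

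One budget therefore controls both a rate and the probability of a failure over the entire run. With equal stakes, (4) implies that, with probability at least $1-\delta$,
$$J(\Theta_t)-J(\Theta_0)\ge R_t\big\{\lambda^{-1}\log(\delta/q)-\varepsilon\big\}\quad\text{for all }t.$$
If $\lambda\varepsilon$ is well below $\log(1/q)$, even tolerated losses are unlikely to accumulate into a net loss.

We next determine how far the levels can be raised. Let $V(q,r)$ be the supremum of $\operatorname{NLP}_\varepsilon$ over all horizons, sample limits, $(q,r)$-gates and proposers satisfying Assumption 1.

**Theorem 3.** *Let $q\in(0,1)$.*

*(a) If $r\le1/e$ and $q\le1/e$, then $V(q,r)=q$.*

*(b) If $1/e<r<1$, then $V(q,r)>q$. Let $s\in(0,1)$ be the unique solution of $r=e^{-1}(1-s)^{-(1-s)/s}$. For a constant $\kappa_r>0$,*
$$\frac{\kappa_r\,q^{s}}{(1+\log(1/q))^{3/2}}\le V(q,r)\le\big(qe^{q/r}\big)^{s}.$$

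*(c) If $r\ge1$, then $V(q,r)=1$.*

*All lower bounds hold with fresh tasks and $\varepsilon=\beta=0$.*

Algorithm 1 thus has exactly the worst-case net loss probability of alpha-spending. For example, take $q=0.05$. After five acceptances, the total level allowed by (3) is $0.05$ for alpha-spending, $0.30$ for FDR control and about $1.89$ for Algorithm 1. The extra budget can raise the gain by an unbounded factor.

**Corollary 1.** *Fix $q<1/e$, fresh tasks and $\varepsilon=\beta=0$. There is $\kappa>0$ such that, for every $T$ and all large $n$, some proposer has the following property. All its candidates are improvements, and an instance of Algorithm 1 has expected gain at least $\kappa T$ times that of TRUST with any bets and charges.*

Capping the balance also protects gains already made.

**Corollary 2.** *Under Assumption 1 with $\varepsilon=0$, the capped version of Algorithm 1 satisfies, for every $T$ and $d>0$,*
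$$\mathbb P(\operatorname{MDD}\ge d)\le\lceil\lambda\rceil e^{1-\lambda d},\qquad \mathbb E[\operatorname{MDD}]\le\frac{2+\log\lceil\lambda\rceil}{\lambda}.$$

The drawdown bound of Gao et al. is a sum over rounds, whereas this one depends only on the stake.

### 5.2 Batch Validation

Suppose that $m$ edits are evaluated together, with estimates $X_i=\Delta_i+\xi_i$. The noises have a common continuous survival function $\bar F$. Write $X_{(1)}\ge\dots\ge X_{(m)}$, and order the noises in the same way. Let $\bar\Delta_k$ be the average true effect of the $k$ edits with the largest estimates.

A **step-up rule** has cutoffs $\infty\ge x_1\ge\dots\ge x_m$. It accepts the top $K=\max\{k:X_{(k)}\ge x_k\}$ edits, with $K=0$ if no such $k$ exists. A net loss is the event $\{K\ge1,\ \bar\Delta_K\le0\}$. This is the relevant failure when effects are additive, or when one accepted edit is deployed at random.

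**Theorem 4.** *For independent noises, the following are equivalent.*

*(i) $\bar F$ is log-concave.*

*(ii) For all $m$, all effects and all $x_1,\dots,x_m\in\mathbb R\cup\{\infty\}$,*
$$\mathbb P\big(\exists k:\ X_{(k)}-\bar\Delta_k\ge x_k\big)\le\mathbb P\big(\exists k:\ \xi_{(k)}\ge x_k\big).\tag{5}$$

*(iii) For every step-up rule, the net loss probability is largest when all effects are zero.*

Condition (i) covers Gaussian, logistic and Laplace noise. By (5), any simultaneous upper band for the null order statistics gives simultaneous lower confidence bounds $X_{(k)}-x_k$ for the selected averages $\bar\Delta_k$. No further adjustment is needed, and coverage is exact when all effects are equal.

The Benjamini–Hochberg (1995) procedure (BH) has $\bar F(x_k)=qk/m$. The right side of (5) is then $q$ (Simes, 1986), so the worst-case net loss probability of BH is exactly $q$. This holds for every $q<1$, even when most discoveries may be false. For BH, the conditions can be relaxed.

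**Proposition 1.** *Suppose that $\bar F>0$ and $1/\bar F$ is convex. Suppose also that $x\mapsto\mathbb P(\xi\in\mathcal U\mid\xi_i\ge x)$ is nondecreasing for every $i$ and every increasing Borel set $\mathcal U$. Then BH at level $q$ has net loss probability at most $q$.*

This includes independent Cauchy noise. It also includes Gaussian noise with nonnegative correlations (Benjamini and Yekutieli, 2001), as arises when all edits are compared with one evaluation of the incumbent.

## 6 Conclusion and Limitations

FDR thresholds protect the total effect of the accepted updates, provided that evidence and effect size are exchanged at a common rate. In a closed loop, each acceptance can earn $1/e$ at no cost in net loss probability. In a batch with log-concave noise, calibration at the global null is enough.

Our results are theoretical, and we have not run the gates on language model agents. Algorithm 1 does not promise FER at level $q$; rule (2) provides both guarantees. The extremal examples in Theorem 3 use betting fractions close to one, so more cautious bets may permit larger payouts. Under reuse, we assume a bound on the bias and do not estimate it.

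## References

- Y. Benjamini and Y. Hochberg (1995). Controlling the false discovery rate. *JRSS B*.
- Y. Benjamini and Y. Hochberg (1997). Multiple hypotheses testing with weights. *Scand. J. Statist.*
- Y. Benjamini and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*
- Y. Benjamini and D. Yekutieli (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *JASA*.
- O. Catoni (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.*
- N. Cheng, A. Spector and L. Janson (2025). Chiseling: powerful and valid subgroup selection via interactive machine learning. Preprint.
- M. Dwass (1969). The total progeny in a branching process and a related random walk. *J. Appl. Probab.*
- A. Dzemski, R. Okui and W. Wang (2025). Inference on effect size after multiple hypothesis testing. arXiv:2503.22369.
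- J. Feng, S. Emerson and N. Simon (2021). Approval policies for modifications to machine learning-based software as a medical device: a study of bio-creep. *Biometrics*.
- D. Foster and R. Stine (2008). α-investing. *JRSS B*.
- Z. Gao, Z. Qi and Y. Cui (2026). Trustworthy recursive self-improvement with statistical guarantees. arXiv:2611.10787.
- J. Hamm and Y. Zhang (2026). TAME: a unified acceptance model for self-improvement loops with statistical guarantees. arXiv:2611.40416.
- N. Immorlica, A. Karlin, M. Mahdian and K. Talwar (2007). Balloon popping with applications to ascending auctions. *FOCS*.
- M. Lee and M. Shen (2018). Winner's curse: bias estimation for total effects of features in online controlled experiments. *KDD*.
- A. Ramdas, F. Yang, M. Wainwright and M. Jordan (2017). Online control of the false discovery rate with decaying memory. *NeurIPS*.
- R. Simes (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika*.
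- X. Sun, Y. Zeng, Z. She and X. Wang (2026). Which self-improvements should we trust? arXiv:2609.33180.
- G. Wang, R. Guo, Y. Sakurai, A. Babar and M. Guo (2020). Mechanism design for public projects via neural networks. arXiv:2002.11382.
- R. Wang and A. Ramdas (2022). False discovery rate control with e-values. *JRSS B*.
- Wu et al. (2025). SGM: a statistical Gödel machine for risk-controlled recursive self-modification. Preprint.
- Z. Xu, R. Wang and A. Ramdas (2024). Post-selection inference for e-value based confidence intervals. *Electron. J. Statist.*
- Zhang et al. (2025). e-GAI: e-value-based generalized α-investing for online false discovery rate control. *ICML*.

# Appendix

## A Proof of Failure under Early Stopping

*Proof of Theorem 1.* Tasks are uniform on $[0,1]$, and we identify a solver with its score function. Choose $j$ with $(1+\eta_-\gamma)^j\ge2/q$, and then $K$ with $(1-\gamma^j)^K\le\gamma$. Put $T=2K+1$. Finally, choose $n\ge j$ with $(1+\eta_-\gamma/K)^n\ge T/q$.

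The initial solver has constant score $1-2\gamma$. Each of the first $K$ candidates adds $\gamma/K$ on every task. Since $\alpha_t\ge q/T$, all are accepted. The score is then $1-\gamma$, and later levels are at least $q(K+1)/T\ge q/2$.

For up to $K$ further rounds, the proposer offers the solver $\mathbf 1_{[0,\gamma]}$. If the first $j$ tasks of a round lie in $[0,\gamma]$, then $M_{t,j}\ge2/q$ and this solver is accepted. Hence it is accepted in one of these rounds with probability at least $1-(1-\gamma^j)^K\ge1-\gamma$.

In all remaining rounds, the proposer offers the zero solver, which is rejected because $M_{t,m}\le1$. The proportion of non-improving acceptances is at most $1/(K+1)\le2/T$. ∎

## B Proof of Net Loss Control

The following lemma applies to all candidates, null or not. It uses a standard device, as in Catoni (2012).

**Lemma 1.** *Under Assumption 1, $\mathbb E[M_te^{-\Lambda_tg_t}\mid\mathcal F_t^{\rm pre}]\le1$.*

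*Proof.* The $i$th factor of (1) is positive and has conditional mean at most $1+b_{t,i}g_t\le e^{b_{t,i}g_t}$. Since $g_t$ is $\mathcal F_t^{\rm pre}$-measurable, $M_{t,m}e^{-\Lambda_{t,m}g_t}$ is a supermartingale in $m$ that starts at one. Optional stopping gives the claim. ∎

*Proof of Theorem 2.* Let $\mathcal E=\sum_{t\le T}c_tM_te^{-\Lambda_tg_t}$. Lemma 1 gives $\mathbb E\mathcal E\le\mathbb E\sum_tc_t\le q$.

**Step 1: Control FER.** If $A_t=1$ and $g_t\le0$, then (2) gives
$$1/R_T\le1/(1+R_{t-1})\le c_tM_t\le c_tM_te^{-\Lambda_tg_t}.$$
Summing over such rounds and taking expectations yields $\operatorname{FER}_\varepsilon\le q$.

**Step 2: Control the total effect.** Fix $t$ with $R_t\ge1$. For each accepted $s\le t$, condition (2) gives
$$c_sM_s\ge\frac1{1+\Lambda_sW_{s-1}}=\frac1{\Lambda_sW_s}\ge\frac1{\Lambda_sW_t}=:\pi_s.$$
These weights sum to one, and $\sum_s\pi_s\Lambda_sg_s=\Gamma_t/W_t$. By Jensen's inequality,
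$$\mathcal E\ge\sum_s\pi_se^{-\Lambda_sg_s}\ge e^{-\Gamma_t/W_t}.$$
This proves (4). If $\Gamma_t\le0$, then $\mathcal E\ge1$. With equal stakes, $J(\Theta_t)\le J(\Theta_0)$ implies $\Gamma_t/W_t\le\lambda\varepsilon$, so $\mathcal E\ge e^{-\lambda\varepsilon}$. Markov's inequality gives both remaining claims. ∎

## C Proof of the Payout Thresholds

For a $(q,r)$-gate, write $B_t=q+rR_{t-1}-\sum_{u<t}\alpha_u$, so that $\alpha_t\le B_t$. Since $A_te^{-\lambda g_t}\le\alpha_tM_te^{-\Lambda_tg_t}$, Lemma 1 yields
$$p_t:=\mathbb P(A_t=1\mid\mathcal F_t^{\rm pre})\le\alpha_te^{\lambda g_t}.\tag{6}$$

### C.1 Upper bounds in Theorem 3

**Step 1: Payouts up to $1/e$.** Define
$$\psi(B)=\begin{cases}B,&0\le B\le1/e,\\ e^{eB-2},&B\ge1/e.\end{cases}$$
This function is increasing, convex and continuously differentiable. It satisfies
$$\psi'(B)=\max\{1,\psi(B+1/e)\}.\tag{7}$$
We use only (6), $\alpha_t\le B_t$ and $0\le B_{t+1}\le B_t-\alpha_t+A_t/e$, so the argument also covers capped balances.

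Fix $u<T$ and $d\ge0$. Let $\tau$ be the first $t>u$ with $A_t=1$ and $\Gamma_t\le\Gamma_u-d$. Set
$$Z_t=\begin{cases}e^{-\lambda\Gamma_t}\psi(B_{t+1}),&u\le t<\tau,\\ e^{-\lambda\Gamma_\tau},&t\ge\tau.\end{cases}$$
Consider round $t>u$ on the event $\{\tau\ge t\}$. After a rejection, $Z_t\le e^{-\lambda\Gamma_{t-1}}\psi(B_t-\alpha_t)$. After an acceptance, (7) gives $Z_t\le e^{-\lambda\Gamma_{t-1}}e^{-\lambda g_t}\psi'(B_t-\alpha_t)$, whether or not $\tau=t$. By (6) and convexity,
$$\mathbb E[Z_t\mid\mathcal F_t^{\rm pre}]\le e^{-\lambda\Gamma_{t-1}}\big[\psi(B_t-\alpha_t)+\alpha_t\psi'(B_t-\alpha_t)\big]\le Z_{t-1}.$$
Thus $Z$ is a nonnegative supermartingale, and
$$\mathbb P(\tau\le T\mid\mathcal F_u)\le\psi(B_{u+1})e^{-\lambda d}.\tag{8}$$
Taking $u=d=0$ gives $\operatorname{NLP}_\varepsilon\le\psi(q)=q$.

**Step 2: Payouts between $1/e$ and one.** The equation for $s$ is equivalent to $\log(1/r)=\sum_{j\ge1}s^j/\{j(j+1)\}$, so it has a unique solution in $(0,1)$. Differentiation gives
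$$\max_{L>0}\,(e^sL^{1-s}-L)=s/r,$$
attained at $L=e(1-s)^{1/s}$. Let $Z_t=\exp\{s(B_{t+1}/r-\lambda\Gamma_t)\}$. Applying (6) with $L=e^{\lambda g_t}$, we obtain
$$\frac{\mathbb E[Z_t\mid\mathcal F_t^{\rm pre}]}{Z_{t-1}}=e^{-s\alpha_t/r}\big[1+p_t(e^sL^{-s}-1)\big]\le e^{-s\alpha_t/r}(1+s\alpha_t/r)\le1.$$

Let $\sigma$ be the round of the first acceptance, so that $B_{\sigma+1}\le q+r$. At any acceptance with $\Gamma_t\le0$, we have $B_{t+1}\ge r$ and hence $Z_t\ge e^s$. Optional stopping from $\sigma$ and Jensen's inequality give
$$\operatorname{NLP}_\varepsilon\le e^{sq/r}\,\mathbb E[e^{-s\lambda g_\sigma};\sigma\le T]\le e^{sq/r}\big(\mathbb E[e^{-\lambda g_\sigma};\sigma\le T]\big)^s.$$
By (6) and (3), the last expectation is at most $\mathbb E\sum_t\alpha_t\mathbf 1\{R_{t-1}=0\}\le q$. ∎

### C.2 A reduced game

A player starts with balance $q$ and *height* zero. In each round, the player either stops or chooses a pair $(\alpha,p)\in(0,1)\times(0,1]$ as a function of past outcomes, with $\alpha$ at most the balance. The balance falls by $\alpha$. With probability $p$ an acceptance occurs, which adds $r$ to the balance and $\log(p/\alpha)$ to the height.

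Let $V^\circ(q,r)$ be the supremum, over strategies with a finite horizon, of the probability that the height becomes negative.

**Lemma 2.** $V(q,r)\ge V^\circ(q,r)$.

*Proof.* Fix a strategy, and let $K$ bound $\sum_t\log(1/p_t)$ over its finitely many paths. Use fresh uniform tasks on $[0,1]$, with $\varepsilon=\beta=0$ and exactly $n$ draws per round. Take $\eta=1-1/n$, so that $\lambda=n-1$. The initial solver scores one on $Q=[0,K/n]$ and $1/2$ elsewhere.

To implement $(\alpha,p)$, the gate accepts when $\alpha M_t\ge1$. The candidate adds $a/n$ outside $Q$, where $a=\log(1/\alpha)+n^{-1/2}$. It also lowers the score from one to zero on a previously unused interval $Q'\subset Q$ of length $\log(1/p)/n$. For large $n$, all scores stay in $[0,1]$, and $\lambda\Delta_t\to\log(p/\alpha)$.

If some draw lies in $Q'$, then $M_t\le e^a/n<1/\alpha$ for large $n$. If no draw lies in $Q'$ and at most $n^{1/4}$ lie in $Q$, then
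$$\log M_t\ge(n-n^{1/4})\log(1+\eta a/n)=a-O(n^{-3/4})>\log(1/\alpha).$$
More than $n^{1/4}$ draws lie in $Q$ with probability at most $Kn^{-1/4}$. The acceptance probability therefore tends to $\lim_n(1-\log(1/p)/n)^n=p$.

Consequently, the probability of each path converges to its probability in the reduced game, and $\lambda\Gamma_t$ converges to its height. ∎

### C.3 Lower bounds in Theorem 3

**Step 1: Part (a).** Playing $(q,p)$ once, with $p\uparrow q$, gives $V^\circ(q,r)\ge q$.

**Step 2: Part (b).** Put $\mu=1-s$ and $d=\log(r/\mu)$. The definition of $s$ gives $sd=\mu-1-\log\mu>0$.

First play $(q,1)$, reaching height $\log(1/q)$ and balance $r$. Then, for a large integer $N$, play $(r/N,\mu/N)$ while the balance is positive. Each acceptance funds $N$ more rounds. The total number $Y$ of acceptances is therefore the total progeny of a branching process with $\operatorname{Bin}(N,\mu/N)$ offspring.

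Every acceptance after the first lowers the height by $d$. Let $k=\lfloor\log(1/q)/d\rfloor+2$. On $\{Y=k\}$, the height becomes negative within $kN+1$ rounds. The total progeny formula (Dwass, 1969) gives
$$\mathbb P(Y=k)=\frac1k\,\mathbb P\big(\operatorname{Bin}(kN,\mu/N)=k-1\big)\xrightarrow[N\to\infty]{}\frac{e^{-\mu k}(\mu k)^{k-1}}{k!}.$$
Since $k!\le e\,k^{k+1/2}e^{-k}$,
$$V^\circ(q,r)\ge\frac{e^{-ksd}}{e\mu k^{3/2}}\ge\frac{e^{-2sd}\,q^s}{e\mu k^{3/2}}.$$
This is the stated lower bound. It also shows that $V^\circ(h,r)/h\to\infty$ as $h\downarrow0$.

Now play $(q-h,p)$ with $p\uparrow q-h$. After a rejection, continue from balance $h$ and height zero. This gives $V^\circ(q,r)\ge q-h+(1-q)V^\circ(h,r)$, which exceeds $q$ for small $h$.

**Step 3: Part (c).** Since $V$ is nondecreasing in $r$, take $r=1$. Fix $\delta\in(0,1/2)$ and a large integer $N$. Play three phases.

1. Play $(q,1)$ once, and then $(1-1/N,1)$ for $N(N-1)$ rounds. The balance becomes $N$, and the height is at most $N+\log(1/q)$.
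2. Play $(1/2,1/2)$ until the balance reaches $0$ or $N'=N+\lceil4\delta N\rceil$. The height does not change. The balance is a symmetric random walk, so it reaches $N'$ with probability $N/N'$.
3. From balance $N'$, play $(1/2,(1-\delta)/2)$ for $\lceil2(1+3\delta)N/\delta\rceil$ rounds, stopping if the balance runs out.

The total drift of the balance over a full third phase is $-(1+3\delta)N+O(1)$. By Kolmogorov's maximal inequality, with probability tending to one the balance stays positive and there are $(1-\delta)(1+3\delta)N/\delta+o(N)$ acceptances. Each lowers the height by at least $\delta$. Since $(1-\delta)(1+3\delta)>1$, the height becomes negative.

The strategy ends almost surely, so truncating it at a large horizon loses arbitrarily little probability. Hence $V^\circ(q,1)\ge1/(1+4\delta)$. Let $\delta\downarrow0$. Lemma 2 completes the proof of all three parts. ∎

### C.4 Proofs of the corollaries

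*Proof of Corollary 1.* Fix $e<L<L'<1/q$. The proposer always offers the candidate of Lemma 2 for the pair $(q,qL)$, with $K=T\log(1/(qL))$. For large $n$, all candidates have the same effect $\Delta>0$, and $e^{n\Delta}\le L'$. The expected gain of any gate is $\Delta\,\mathbb ER_T$.

Every stake is at most $n$, so Lemma 1 gives $p_t\le L'\alpha_t$ for TRUST. Its levels satisfy (3) with $r=q$. Hence $\mathbb ER_T\le qL'(1+\mathbb ER_T)$, that is, $\mathbb ER_T\le qL'/(1-qL')$.

Run Algorithm 1 with the bets of Lemma 2, taking $\alpha_t=q$ if $B_t\ge q$ and $\alpha_t=0$ otherwise. In the limit $n\to\infty$, its balance follows a random walk with drift $q(L/e-1)>0$ until it falls below $q$. Such a walk never falls below its starting point with some probability $\pi>0$. Thus $\liminf_n\mathbb ER_T\ge\pi qLT$. ∎

*Proof of Corollary 2.* The tail bound is trivial for $d\le1/\lambda$, so let $d>1/\lambda$. Partition $[0,1]$ into $\lceil\lambda\rceil$ intervals of length at most $1/\lambda$. Let $\sigma_j$ be the first time at which $J(\Theta_t)$ lies in interval $j$.

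A drawdown of size $d$ that starts in interval $j$ takes the score at least $d-1/\lambda$ below $J(\Theta_{\sigma_j})$ after time $\sigma_j$. Apply (8) on each event $\{\sigma_j=u\}$, using $\psi(2/e)=1$. This bounds the probability of such a drawdown by $e^{1-\lambda d}$. Summing over $j$ gives the tail bound, and integrating $\min\{1,\lceil\lambda\rceil e^{1-\lambda d}\}$ gives the expectation bound. ∎

## D Proof of the Batch Guarantees

### D.1 An ageing game

Fix $\rho\in(0,1)$ and positive integers $y_1,\dots,y_m$. A state $a$ lists the nonnegative integer ages of $k\le m$ live counters. A move selects one live counter. With probability $\rho$ its age increases by one, and otherwise it is removed. A state is *winning* if $k\ge1$ and $\sum_ia_i\ge y_k$. The game ends at a winning state or when no counter remains.

**Lemma 3.** *Always moving a youngest counter maximizes the probability of winning.*

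*Proof.* We use an interchange argument, as is common in scheduling. Let $v(a)$ be the optimal winning probability. It is nondecreasing in each age, because a player with older counters can copy the moves made for younger ones.

Write $a_{-i}$ for the removal of counter $i$, and $a+e_i$ for the increase of its age. The value of moving $i$ first is
$$v_i=\rho\,v(a+e_i)+(1-\rho)\,v(a_{-i}).$$
We induct on $k$ and, for fixed $k$, on the deficit $y_k-\sum_ia_i\ge1$. There is no choice when $k=1$. For $k\ge2$, let $j$ be a youngest counter and let $i\ne j$. We show that $v_j\ge v_i$.

If the deficit is one, either successful move wins. Also $v(a_{-j})\ge v(a_{-i})$, since $a_i\ge a_j$. Thus $v_j\ge v_i$.

Suppose that the deficit is at least two. Counter $j$ is still a youngest counter in $a+e_i$. The induction hypothesis and the definition of $v$ give, respectively,
$$v(a+e_i)=\rho\,v(a+e_i+e_j)+(1-\rho)\,v(a_{-j}+e_i),$$
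$$v(a+e_j)\ge\rho\,v(a+e_i+e_j)+(1-\rho)\,v(a_{-i}+e_j).$$
Therefore
$$\frac{v_j-v_i}{1-\rho}\ge\big[v(a_{-j})-\rho\,v(a_{-j}+e_i)\big]-\big[v(a_{-i})-\rho\,v(a_{-i}+e_j)\big].$$
If $a_{-i}$ is winning, then so are all four states on the right, and the right side is zero. Otherwise, the induction hypothesis for $k-1$ shows that the second bracket equals $(1-\rho)v(a_{-i,-j})$. The first bracket is at least this value: either $a_{-j}$ is winning, or moving $i$ is an available action in it. ∎

Now let $E_1,\dots,E_m$ be independent standard exponential variables, with decreasing order statistics $E_{(k)}$. A deterministic strategy asks a bounded number of questions of the form "is $E_i\ge z$?", with $z\in[0,\infty]$, each chosen from the earlier answers. An index is live until it answers no. Its age is the largest threshold it has passed, initially zero.

**Lemma 4.** *For any such strategy and any $z_1,\dots,z_m\in[0,\infty]$,*
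$$\mathbb P\big(\text{at some time, exactly }k\ge1\text{ indices are live and their total age is at least }kz_k\big)\le\mathbb P\big(\exists k:\ E_{(k)}\ge z_k\big).$$

*Proof.* The claim is trivial if some $z_k=0$. Infinite targets follow by a limit from large finite ones. So assume $0<z_k<\infty$ for all $k$.

For $h>0$, consider the game with $\rho=e^{-h}$ and $y_k=\lceil kz_k/h\rceil$, started from $m$ counters of age zero. Let a move of counter $i$ from age $a$ succeed exactly when $E_i\ge(a+1)h$. By memorylessness, this realizes the game.

Simulate the question "is $E_i\ge z$?" by moving counter $i$ until its age is at least $z/h$ or it is removed. Questions about indices that are no longer live only supply randomness independent of the live counters, which cannot raise the optimal value. The strategy has finitely many possible thresholds, so the simulation reproduces all answers except with probability $O(h)$. If it does so and the event in the lemma occurs, the game is won.

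By Lemma 3, the winning probability is at most that of always moving a youngest counter. Under that policy, live ages differ by at most one. At a win with $k$ live counters, each therefore has age at least $y_k/k-1$, so $E_{(k)}\ge z_k-h$. The probability in the lemma is thus at most $\mathbb P(\exists k:E_{(k)}\ge z_k-h)+O(h)$. Let $h\downarrow0$. ∎

### D.2 Proof of Theorem 4

**Step 1: (i) implies (ii).** The function $\phi=-\log\bar F$ is convex and nondecreasing, with values in $[0,\infty]$. The variables $E_i=\phi(\xi_i)$ are independent standard exponentials. For fixed $x$, the events $\{\xi_i\ge x\}$ and $\{E_i\ge\phi(x)\}$ agree almost surely.

Take a finite set of rationals. For each $y$ in this set, in increasing order, ask every live index whether $E_i\ge\phi(y-\Delta_i)$. After this pass, the live set is $\{i:X_i\ge y\}$, and index $i$ in it has age $\phi(y-\Delta_i)$. Suppose that this set has $k\ge1$ elements and that $y-\bar\Delta_k\ge x_k$. Jensen's inequality then gives
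$$\sum_{i:X_i\ge y}\phi(y-\Delta_i)\ge k\,\phi(y-\bar\Delta_k)\ge k\,\phi(x_k).$$
By Lemma 4 with $z_k=\phi(x_k)$, this happens for some $y$ with probability at most $\mathbb P(\exists k:\xi_{(k)}\ge x_k)$. The bound persists as the finite set increases to $\mathbb Q$.

Almost surely, the $X_i$ are distinct. Also $X_{(k)}-\bar\Delta_k\ne x_k$ almost surely, because $\bar\Delta_k$ has finitely many possible values. If $X_{(k)}-\bar\Delta_k>x_k$, any rational $y$ slightly below $X_{(k)}$ has the two properties above. This proves (5).

**Step 2: (ii) implies (iii).** A net loss implies $X_{(K)}-\bar\Delta_K\ge x_K$. The right side of (5) is the net loss probability when all effects are zero.

**Step 3: (iii) implies (i).** Take $m=2$, cutoffs $(\infty,x)$ and effects $(a,-a)$. Then (iii) gives $\bar F(x-a)\bar F(x+a)\le\bar F(x)^2$ for all $x$ and $a$. Together with continuity, this is log-concavity. ∎

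### D.3 Proof of Proposition 1

Let $S$ be the accepted set, and put $U=\sum_{i\in S}1/\bar F(x_K-\Delta_i)$. Then
$$\mathbb EU\le\sum_{i=1}^m\sum_{k=1}^m\mathbb P(K=k\mid X_i\ge x_k).$$
We bound the inner sum by the telescoping argument of Benjamini and Yekutieli (2001). For $k<m$, the event $\{K\ge k+1\}$ is increasing and $x_k\ge x_{k+1}$. Hence
$$\mathbb P(K=k\mid X_i\ge x_k)\le\mathbb P(K\ge k\mid X_i\ge x_k)-\mathbb P(K\ge k+1\mid X_i\ge x_{k+1}).$$
Adding these inequalities and the term $k=m$ shows that each inner sum is at most one. Thus $\mathbb EU\le m$.

The function $1/\bar F$ is convex and nondecreasing. On a net loss, therefore,
$$U\ge\frac K{\bar F(x_K-\bar\Delta_K)}\ge\frac K{\bar F(x_K)}=\frac mq.$$
Markov's inequality completes the proof. ∎
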